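\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sone}{\mathbf S^1}
\newcommand{\Lb}{\overline L}
\DeclareMathOperator{\osc}{osc}

\title[Polynomial convergence for almost every potential]{Polynomial convergence for asymptotically periodic Lagrangian systems with almost every limit potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Lax--Oleinik evolution of a Tonelli Lagrangian which approaches an autonomous or time-periodic limit. The known rates of convergence rest on assumptions about the Aubry set, such as hyperbolicity. We remove these assumptions for almost every $C^r$ potential, in every dimension and for every finite $r\ge2$. The solutions (their lower envelopes, if the limit is periodic) and the graphs of their differentials converge at a polynomial rate, and the weak KAM solution is H\"older stable. This holds for all cohomology classes outside a set of codimension at least one. The same method shows that the weak KAM solutions of all classes form a set of locally finite box dimension, and that every Ma\~n\'e set contains only finitely many orbits outside the Aubry set. We conclude with an application to a Kuramoto type model.
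\end{abstract}

\maketitle

\section{Introduction}

We ask how fast the solutions of a Hamilton--Jacobi equation approach their limit when nothing is known about the minimizing dynamics.

For an autonomous Tonelli Lagrangian on a closed manifold $M$, Fathi \cite{Fat} proved that the Lax--Oleinik semigroup converges to a weak KAM solution, and Arnaud \cite{Arn} proved the Hausdorff convergence of the graphs of the differentials. In the time-periodic case the semigroup may oscillate \cite{FM}, but its lower envelopes over long time windows converge \cite{WY1}. These theorems give no rate, and the convergence can be arbitrarily slow (Remark \ref{slow}). Rates are known when the Aubry set consists of hyperbolic orbits \cite{IS,SM,CZ} or is a quasi-periodic torus \cite{WY1,WY2}. Danesi, Mendico, Tao and Wang \cite{DMTW} recently considered Lagrangians which are only asymptotically periodic. They assume that the limit is approached exponentially fast and that its Aubry set is one hyperbolic periodic orbit.

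Such hyperbolicity is generic in the $C^2$ topology, see \cite{Con,C2}. In higher regularity this is a conjecture of Ma\~n\'e, which to our knowledge is open in general. Even a proof of it would not describe the typical system in the sense of measure, because KAM tori occur for sets of parameters of positive measure. We prove a rate for almost every system, without identifying its Aubry set.

Let $L_0$ be any Lagrangian satisfying Assumption \ref{ass} below. We treat two cases together:
\begin{itemize}
\item[(A)] $L_0$ is autonomous, and $X=M$;
\item[(P)] $L_0$ is $1$-periodic in time, and $X=M\times\Sone$.
\end{itemize}
Put $d=\dim X$ and $b=\dim H^1(M;\R)$, and choose smooth closed forms $\omega_c$ of class $c$, linear in $c\in H^1(M;\R)\cong\R^b$. Given an integer $r\ge2$ and $V\in C^r(X)$, set
\[
\Lb=L_0+V,\qquad \Lb_c=\Lb-\omega_c .
\]
Let $\alpha(c)$ be the critical value of $\Lb_c$, and let
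\[
T_{s,t}u(x)=\min_{\gamma(t)=x}\Big\{u(\gamma(s))+\int_s^t\Lb_c(\gamma,\dot\gamma,t')\,dt'\Big\}.
\]
``Almost every $V$'' is meant in the sense of prevalence \cite{HSY}: for every $V_0\in C^r(X)$, the property holds almost surely for $V_0$ plus the explicit, arbitrarily small random series \eqref{series}.

Let $L_1$ be a Tonelli Lagrangian on $TM\times[0,\infty)$ such that, for some $\mu>0$ and every compact $K\subset TM$,
\begin{equation}\label{decay}
\|L_1(\cdot,t)-\Lb(\cdot,t)\|_{C^2(K)}\le C_K\,t^{-\mu}\qquad(t\ge1).
\end{equation}
The right-hand side need not be integrable. Put $\beta=\min\{1,\mu/2\}$, and denote by $T^1_{s,t}$ the Lax--Oleinik operators of $L_1-\omega_c$. For $\varphi\in C(M)$, we use in case (A) the normalized evolution of \cite{DMTW},
\[
\mathcal T_t\varphi=T^1_{0,t}\varphi-\min_M T^1_{0,t}\varphi .
\]
In case (P) we first take a lower envelope, following \cite{WY1}. For integers $n$ and $n+1\le t<n+2$, we set
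\begin{equation}\label{envelope}
\varphi_n=\min_{\substack{k\in\mathbb Z\\0\le k\le n^\beta/4}}\big(T^1_{0,n-k}\varphi-k\alpha(c)\big),\qquad
\mathcal T_t\varphi=T^1_{n,t}\varphi_n-\min_MT^1_{n,t}\varphi_n .
\end{equation}
The envelope is needed even for typical $V$: a hyperbolic Aubry orbit of minimal period two produces oscillations, and it persists under perturbation. Finally, with $[t]=t\bmod1$, consider the subsets of $T^*M\times\Sone$
\[
G_n(d\mathcal T\varphi)=\{(x,d_x\mathcal T_t\varphi(x),[t]):n\le t<n+1\},\qquad
G(dw)=\{(x,d_xw(x,t),[t])\},
\]
taken over the points where the differentials exist. Their closures are called adherences.

Our main theorem reads as follows.

\begin{theorem}\label{main}
For almost every $V\in C^r(X)$ there is a set $E\subset H^1(M;\R)\setminus\{0\}$, of Hausdorff dimension at most $b-1$, with the following property. For each $c\notin E$ the weak KAM solution $w$ of $\Lb_c$ is unique up to a constant, and there is $\kappa>0$ such that:
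\begin{itemize}
\item[($i$)] For every $L_1$ satisfying \eqref{decay} there are $C$ and $t_0$ such that
\[
\big\|\mathcal T_t\varphi-\big(w(\cdot,t)-\min_Mw(\cdot,t)\big)\big\|_\infty\le C\,t^{-\kappa\beta}
\]
for all $\varphi\in C(M)$ and $t\ge t_0$.
\item[($ii$)] In the same situation, the Hausdorff distance between the adherences satisfies
\[
d_H\big(\overline G_n(d\mathcal T\varphi),\overline G(dw)\big)\le C\,n^{-\kappa\beta/3}\qquad(n\ge t_0).
\]
\item[($iii$)] There is $C$ such that every $u\in C(M)$ with $\osc(T_{0,1}u-u)\le\varepsilon\le1$ satisfies
\[
\osc\big(u-w(\cdot,0)\big)\le C\,\varepsilon^{\kappa/(1+\kappa)} .
\]
\end{itemize}
For $c=0$, and for Lebesgue almost every $c$, one can take any $\kappa<1/(r+d+1)$ in case {\rm(A)} and any $\kappa<2/(r+d)$ in case {\rm(P)}.
\end{theorem}

Taking $L_1=\Lb$ and $\beta=1$, we obtain a polynomial rate in Fathi's theorem for almost every potential. Part ($iii$) turns the residual of any approximation of the cell problem into an error bound modulo constants. For instance, it applies with $\varepsilon=O(\lambda)$ to the solution with discount $\lambda$; see \cite{Ni} for rates in that problem under hyperbolicity. We do not claim that the exponents are optimal. In the $C^\infty$ category our rate falls slightly short of polynomial (Remark \ref{smooth}).

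The second theorem has no exceptional classes.

\begin{theorem}\label{all}
For almost every $V\in C^r(X)$ the following hold.
\begin{itemize}
\item[($i$)] For every $R$, the set of pairs $(c,w)$, where $|c|\le R$ and $w$ is a weak KAM solution of $\Lb_c$ with $\min_Xw=0$, has upper box dimension at most
\[
b(b+1)(r+d)+2b+1
\]
in $\R^b\times C(X)$.
\item[($ii$)] For every $c$ there are at most $b+1$ static classes, and the Ma\~n\'e set is the union of the Aubry set and finitely many orbits, whose number is bounded independently of $c$. The same is true for the lift of $\Lb_c$ to any connected covering of finite degree $D$, with at most $(b+1)D$ static classes.
\end{itemize}
\end{theorem}

Generic uniqueness of the minimizing measure, and hence of $w$, is due to Ma\~n\'e \cite{Man}. The bound $b+1$ is due to Bernard and Contreras \cite{BC}; see \cite{Ber3} for its measure-theoretic form. Those results are qualitative. What we add are the rates, the dimension bound and the finiteness of the set of heteroclinic orbits. The two finiteness properties in Theorem \ref{all}($ii$) are the non-degeneracy hypotheses in Bernard's version of Arnold's mechanism \cite{Ber2}. Related properties were obtained in \cite{CY,BKZ} from the H\"older regularity of barrier functions along two-dimensional normally hyperbolic cylinders. No invariant cylinder is used here.

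The idea of the proof is that a typical Lagrangian has, for every small $\rho$, a ball of radius $\rho$ which \emph{every} minimizer visits within a time polynomial in $1/\rho$. We call it a gate. Passing from one minimizer to another inside the gate costs $O(\rho^2)$, so the initial datum is forgotten up to that error. The gates come from a variant of the isolation lemma of combinatorial optimization \cite{MVV,BV}. Probabilistic gap estimates of a related kind were used in ergodic optimization by Bochi and Zhang \cite{BZ}.

As an application, we consider second-order Kuramoto oscillators with time-dependent couplings, the example which motivates \cite{DMTW}.

\subsection*{Organization of the paper}
Section \ref{prelim} collects the facts from weak KAM theory that we use and defines the random potential. The gates are constructed in Section \ref{secgates}. Theorems \ref{main} and \ref{all} are proved in Sections \ref{secmain} and \ref{secall}. Section \ref{kuramoto} treats the oscillators.

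\section{On weak KAM theory and random potentials}\label{prelim}

Throughout, $M$ is a closed connected Riemannian manifold. A Lagrangian is \emph{Tonelli} if it is $C^2$, has positive definite Hessian and superlinear growth in the fibers, and has a complete Euler--Lagrange flow.

\begin{assumption}\label{ass}
$L_0$ is an autonomous or $1$-periodic Tonelli Lagrangian whose Hamiltonian satisfies $|\partial_tH_0|\le C(1+|H_0|)$.
\end{assumption}

The inequality is automatic in case (A). It serves only to ensure that $L_0+V$ is again Tonelli.

\subsection{Minimizers and weak KAM solutions}
Let $A_{s,t}(x,y)$ be the least action of $\Lb_c$ among curves from $x$ at time $s$ to $y$ at time $t$. A curve realizing it is a \emph{minimizer}, of duration $t-s$. In case (P) we also regard a curve $\gamma$ as the curve $t\mapsto(\gamma(t),[t])$ in $X$. The following facts are standard \cite{Mat,Fatb,Ber1,Ber2,CIS}. The constants may depend on $V$ and are uniform for bounded $c$.

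\begin{itemize}
\item[(W1)] Minimizers exist and solve the Euler--Lagrange equation. Those of duration at least $1/2$ have uniformly bounded speed.
\item[(W2)] For $t-s\ge1/2$, the function $A_{s,t}(x,y)+\alpha(c)(t-s)$ is uniformly bounded, uniformly Lipschitz in $(s,t,x,y)$, and uniformly semiconcave in $(x,y)$.
\item[(W3)] The number $-\alpha(c)$ is the infimum of the mean action of $\Lb_c$ over closed curves of integer duration. It is locally Lipschitz in $c$, and it is unchanged by lifting to a finite covering.
\item[(W4)] Weak KAM solutions $w:X\to\R$ exist. They are uniformly Lipschitz, and uniformly semiconcave in $x$. The \emph{reduced action}
\[
\mathcal I(\gamma)=\int_s^t\big(\Lb_c+\alpha(c)\big)(\gamma,\dot\gamma,t')\,dt'+w(\gamma(s),s)-w(\gamma(t),t)
\]
of every curve $\gamma:[s,t]\to M$ is nonnegative. Every $(x,t)$ is the endpoint of a \emph{calibrated} curve on $(-\infty,t]$, that is, a curve all of whose segments have $\mathcal I=0$. Such segments are minimizers.
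\end{itemize}

\subsection{Aubry and Ma\~n\'e sets}
A curve defined on $\R$ is \emph{semi-static} if each of its segments minimizes the action of $\Lb_c+\alpha(c)$ among curves of any duration with the same endpoints in $X$. The corresponding orbits form the Ma\~n\'e set. The orbits calibrated by all weak KAM solutions form the Aubry set, whose projection to $X$ we call $\mathcal A$. Two points $z,z'\in\mathcal A$ lie in the same \emph{static class} if $h(z,z')+h(z',z)=0$, where $h$ is the Peierls barrier. The next facts \cite{Ber1,Ber2,CIS,CP} are needed only for Theorem \ref{all}($ii$).

\begin{itemize}
\item[(W5)] The static classes are disjoint compact sets, each a union of semi-static curves. The projected Aubry set of a finite covering is the preimage of $\mathcal A$.
\item[(W6)] A semi-static curve tends to $\mathcal A$ as $t\to\pm\infty$. If $z$ is one of its limit points as $t\to-\infty$, it is calibrated by the weak KAM solution $h(z,\cdot)$. Up to a constant, this solution depends only on the static class of $z$.
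\item[(W7)] Two distinct orbits calibrated on $\R$ by the same weak KAM solution have disjoint projections to $X$.
\end{itemize}

\subsection{The random potential}
Let $\rho_j=2^{-j}$. For each $j\ge j_0$, with $j_0$ large, choose balls $B_{jk}\subset X$ of radius $\rho_j$, where $1\le k\le N_j\le C\rho_j^{-d}$, with overlap bounded independently of $j$. Choose also a subordinate smooth partition of unity $(\psi_{jk})_k$ with $\|\psi_{jk}\|_{C^l}\le C_l\rho_j^{-l}$ for all $l$. Such families are obtained from maximal $\rho_j/2$-separated sets. Fix $\delta>0$ and $V_0\in C^r(X)$, and set
\begin{equation}\label{series}
V=V_0+\sum_{j\ge j_0}\sigma_j\sum_{k=1}^{N_j}\xi_{jk}\psi_{jk},\qquad \sigma_j=\delta j^{-2}\rho_j^{\,r},
\end{equation}
where the $\xi_{jk}$ are independent and uniform in $[0,1]$. The series converges in $C^r$ uniformly in $\xi$, so its law has compact support. The events used below are defined by countably many inequalities between continuous functions of $V$, and are therefore Borel. Since $V_0$ is arbitrary, showing that they have probability one proves prevalence.

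\section{Gates for minimizers}\label{secgates}

A family of balls in $X$ is a \emph{$(c,\tau)$-gate} if every minimizer of $\Lb_c$ of duration $\tau$ meets one of them. Put $a_0=r+d$. For a given exponent $a$, let $\mathcal Q_j$ be the standard partition of $\R^b$ into cubes of side $\rho_j^a$.

\begin{theorem}\label{gates}
For almost every $V$ and every rational $a>a_0$ the following hold.
\begin{itemize}
\item[($i$)] There is a set $E_a\not\ni0$, of Hausdorff dimension at most $b-1+a_0/a$, such that for $c\notin E_a$ and all large $j$ a single ball $B_{jk}$ is a $(c,\rho_j^{-a})$-gate.
\item[($ii$)] Let $a>(b+1)a_0$ and $R>0$. For all large $j$ and every $Q\in\mathcal Q_j$ meeting $\{|c|\le R\}$, some family of at most $b+1$ balls $B_{jk}$ is a $(c,\rho_j^{-a})$-gate for all $c\in Q$. Given a finite covering, the preimages of these balls form a gate for the lifted Lagrangian once $j$ is large enough.
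\end{itemize}
\end{theorem}

When $b=0$, the sets $E$ and $E_a$ are understood to be empty.

\subsection{Preliminary lemmas}
The first lemma says that, in a linear minimization problem with random costs, a few coordinates usually cannot all be avoided cheaply.

\begin{lemma}\label{isolation}
Let $\mathcal P\subset\R\times[0,\infty)^N$ be nonempty. Assume that, for $(e,p)\in\mathcal P$, the numbers $e$ are bounded below, the vectors $p$ are bounded, and $\sum_kp_k\ge1$. Set
\[
F(\xi)=\inf_{(e,p)\in\mathcal P}(e+p\cdot\xi).
\]
If $\xi$ is uniform in $[0,1]^N$, then for all $\eta>0$ and all integers $m\ge1$,
\[
\mathbb P\big\{F(\xi+2\cdot\mathbf 1_S)\le F(\xi)+\eta\ \text{ for all }S\subset\{1,\dots,N\},\ |S|\le m\big\}\le(2N\eta)^m .
\]
\end{lemma}

\begin{proof}
We may assume that $\eta\le1/2$ and that $\mathcal P$ is closed. The infimum is then attained, and we let $p(\xi)$ be the second component of a Borel choice of minimizer. The function $F$ is concave, and nondecreasing in each variable. Write $\xi^S$ for $\xi$ with the coordinates in $S$ replaced by $2$.

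Let $\xi$ belong to the event in the statement and let $|S|\le m$. By monotonicity, $F(\xi^S)\le F(\xi)+\eta$. Testing $F(\xi)$ with the minimizer at $\xi^S$ gives
\[
F(\xi)\le F(\xi^S)-\sum_{k\in S}(2-\xi_k)\,p_k(\xi^S).
\]
Hence $\sum_{k\in S}p_k(\xi^S)\le\eta$, and so
\begin{equation}\label{outside}
\sum_{k\notin S}p_k(\xi^S)\ge\tfrac12 .
\end{equation}
For distinct indices $k_1,\dots,k_m$, put $S_i=\{k_1,\dots,k_i\}$, $S_0=\emptyset$, and
\[
\Pi_i(\xi)=p_{k_i}(\xi^{S_{i-1}})\,\mathbf 1\big\{F(\xi^{S_i})-F(\xi^{S_{i-1}})\le\eta\big\}.
\]
On our event all the indicators equal one. Summing successively over $k_m,\dots,k_1$ and using \eqref{outside}, we find that on this event
\begin{equation}\label{sum}
\sum_{k_1,\dots,k_m\text{ distinct}}\Pi_1\cdots\Pi_m\ge2^{-m}.
\end{equation}

Now fix the indices. Freeze all coordinates except $y=\xi_{k_i}$, and put $f(y)=F(\xi^{S_{i-1}})$. The number $p_{k_i}(\xi^{S_{i-1}})$ is a supergradient of $f$ at $y$, so it equals $f'(y)$ almost everywhere. Since $f$ is nondecreasing,
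\[
\int_0^1\Pi_i\,d\xi_{k_i}=\int_0^1f'(y)\,\mathbf 1\{f(2)-f(y)\le\eta\}\,dy\le\eta .
\]
Moreover, $\Pi_i$ does not depend on $\xi_{k_1},\dots,\xi_{k_{i-1}}$. Integrating first in $\xi_{k_1}$, then in $\xi_{k_2}$, and so on, we obtain $\mathbb E[\Pi_1\cdots\Pi_m]\le\eta^m$. The sum in \eqref{sum} has at most $N^m$ terms, and Markov's inequality concludes the proof.
\end{proof}

Write $\alpha_V$ to show the dependence of the critical value on the potential, and put $\psi_{jS}=\sum_{k\in S}\psi_{jk}$. A cube $Q\in\mathcal Q_j$ with center $c_Q$ is \emph{$m$-good} if there is a set $S$ with $|S|\le m$ and
\begin{equation}\label{good}
-\alpha_{V+2\sigma_j\psi_{jS}}(c_Q)>-\alpha_V(c_Q)+j\rho_j^a .
\end{equation}
Otherwise it is \emph{$m$-bad}.

\begin{lemma}\label{goodgate}
Fix $V$, $a$, $R$ and a finite covering of $M$, possibly trivial. Let $j$ be large, and let $Q\in\mathcal Q_j$ meet $\{|c|\le R\}$ and satisfy \eqref{good}. Then the preimages of the balls $B_{jk}$, $k\in S$, form a $(c,\rho_j^{-a})$-gate for every $c\in Q$.
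\end{lemma}

\begin{proof}
Suppose that a minimizer of duration $\tau=\rho_j^{-a}$ avoids them. By (W1)--(W3), applied on the covering, its projection has bounded speed and $\Lb_c$-action at most $-\alpha_V(c)\tau+C$. The function $\psi_{jS}$ vanishes along it. Close the projection by a shortest geodesic, traveled in a time between $1$ and $2$ chosen so that the total duration is an integer. The mean action of $\Lb_{c_Q}+2\sigma_j\psi_{jS}$ on this closed curve is at most
\[
-\alpha_V(c)+C|c-c_Q|+C/\tau\le-\alpha_V(c_Q)+C'\rho_j^a .
\]
By (W3), this contradicts \eqref{good} once $j>C'$.
\end{proof}

\subsection{Proof of Theorem \ref{gates}}
Fix $a$ and $Q\in\mathcal Q_j$, and condition on all the coefficients in \eqref{series} of levels other than $j$. By (W3), the function $-\alpha_V(c_Q)/\sigma_j$ of $(\xi_{jk})_k$ has the form required in Lemma \ref{isolation}. Indeed, $p_k$ is the mean of $\psi_{jk}$ on a closed curve, so $\sum_kp_k=1$. Taking $\eta=j\rho_j^a/\sigma_j$, we get
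\begin{equation}\label{prob}
\mathbb P\{Q\text{ is $m$-bad}\}\le\big(Cj^3\rho_j^{\,a-a_0}\big)^m .
\end{equation}
Let $Z_{j,m}$ be the number of $m$-bad cubes of $\mathcal Q_j$ meeting $\{|c|\le R\}$. Then
\begin{equation}\label{expect}
\mathbb E Z_{j,m}\le Cj^{3m}\rho_j^{\,m(a-a_0)-ab}.
\end{equation}

Let $E_a$ be the set of classes lying in a $1$-bad cube of $\mathcal Q_j$ for infinitely many $j$. By \eqref{prob} and the Borel--Cantelli lemma, $0\notin E_a$ almost surely. If $b\ge1$ and $\theta>b-1+a_0/a$, then \eqref{expect} gives $\sum_jZ_{j,1}\rho_j^{a\theta}<\infty$ almost surely. Thus $E_a\cap\{|c|\le R\}$ has zero $\theta$-dimensional Hausdorff measure. Countably many $R$ and $\theta$ suffice, so Lemma \ref{goodgate} proves ($i$).

For $m=b+1$, the exponent of $\rho_j$ in \eqref{expect} is $a-(b+1)a_0$. When it is positive, almost surely $Z_{j,b+1}=0$ for all large $j$. Lemma \ref{goodgate} then proves ($ii$). \qed

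\section{Proof of Theorem \ref{main}}\label{secmain}

Fix $V$ as in Theorem \ref{gates}, and let $E=\bigcap_aE_a$, the intersection being over rational $a>a_0$. Then $0\notin E$, and $E$ has dimension at most $b-1$. Given $c\notin E$, choose $a$ with $c\notin E_a$ and set
\[
\kappa=\frac1{a+1}\ \text{ in case (A)},\qquad\kappa=\frac2a\ \text{ in case (P)}.
\]
In both cases $\kappa<1$. Each $E_a$ is Lebesgue null and misses $0$. Hence, for $c=0$ and for almost every $c$, we can take $a$ arbitrarily close to $r+d$. This gives the exponents stated in the theorem.

Adding the same constant to $\Lb$ and $L_1$, we assume that $\alpha(c)=0$. We fix a weak KAM solution $w$ of $\Lb_c$.

\subsection{Convergence for the limit system}

\begin{proposition}\label{limit}
There is $C$ such that, for every $u\in C(M)$ and every integer $K\ge1$,
\begin{equation}\label{rateP}
\osc\Big(\min_{\substack{k\in\mathbb Z\\K\le k\le2K}}T_{0,k}u-w(\cdot,0)\Big)\le CK^{-2/a}.
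\end{equation}
In case {\rm(A)} we also have
\begin{equation}\label{rateA}
\osc(T_{0,t}u-w)\le Ct^{-1/(a+1)}\qquad(t\ge1).
\end{equation}
\end{proposition}

The proof combines the gates with two classical devices: Mather's quadratic estimate for joining minimizers \cite{Mat2}, and the change of speed along a calibrated curve, as in \cite{DS}.

\begin{proof}
Both oscillations are bounded by (W2), so we may take $K$ and $t$ large. Let $B$ be a ball of radius $\rho=\rho_j$ which is a $(c,\tau)$-gate, with $\tau=\rho^{-a}$. The index $j$ will be chosen below.

\smallskip\noindent{\bf Step 1.} Let $\zeta$ be calibrated on $[s,s+1]$. The function
\[
x\mapsto A_{s,s+1}(x,\zeta(s+1))+w(x,s)-w(\zeta(s+1),s+1)
\]
is nonnegative, is uniformly semiconcave, and vanishes at $\zeta(s)$. It is therefore at most $C\operatorname{dist}(x,\zeta(s))^2$. Consequently a point at distance $O(\rho)$ from $\zeta(s)$ can be joined to $\zeta(s+1)$, during $[s,s+1]$, with reduced action $O(\rho^2)$.

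\smallskip\noindent{\bf Step 2.} Assume that $K\ge2\tau+2$, and let $f$ be the function whose oscillation appears in \eqref{rateP}. There are an integer $k\in[K,2K]$ and a minimizer $\gamma:[0,k]\to M$ such that
\[
\min f=u(\gamma(0))-w(\gamma(0),0)+\mathcal I(\gamma).
\]
The curve $\gamma$ meets $B$ at a time $s_1\in[0,\tau]$. Since reduced actions are additive and nonnegative, $\mathcal I(\gamma|_{[0,s_1]})\le\mathcal I(\gamma)$.

Given $y\in M$, let $\zeta:(-\infty,0]\to M$ be calibrated with $\zeta(0)=y$. It meets $B$ at some time in $[-K-1-\tau,-K-1]$. In case (P), we move this time by at most $2\rho$ to obtain $s_2\equiv s_1\pmod1$. By (W1), $\operatorname{dist}(\gamma(s_1),\zeta(s_2))\le C\rho$. The integer $k'=s_1-s_2$ lies in $[K,K+2\tau+2]\subset[K,2K]$.

Follow $\gamma$ until time $s_1$, join $\zeta(s_2+1)$ by Step 1, and then follow $\zeta(\cdot-k')$. This curve reaches $y$ at time $k'$, so
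\[
f(y)\le\min f+C\rho^2 .
\]
Taking the largest $j$ with $2\rho_j^{-a}+2\le K$ proves \eqref{rateP} in case (P).

\smallskip\noindent{\bf Step 3.} In case (A) we can also adjust the duration. Let $\zeta$ be calibrated on $[-\ell,0]$. Traveled $\lambda$ times faster, it has reduced action
\[
g(\lambda)=\frac1\lambda\int_{-\ell}^0\Lb_c(\zeta,\lambda\dot\zeta)\,ds+w(\zeta(-\ell))-w(\zeta(0)).
\]
We have $g\ge0$ and $g(1)=0$, and $|g''|\le C\ell$ on $[1/2,2]$. Hence changing the duration from $\ell$ to $\ell'\in[\ell/2,2\ell]$ costs at most $C(\ell-\ell')^2/\ell$.

To prove \eqref{rateP} in case (A), repeat Step 2 with $s_2$ equal to the visiting time, and round $k'$ down to an integer by this change of speed. The additional cost is $C/K\le CK^{-2/a}$.

To prove \eqref{rateA}, assume that $t\ge8\tau$. Let $\gamma:[0,t]\to M$ realize $\min(T_{0,t}u-w)$, and let it meet $B$ at $s_1\in[0,\tau]$. A calibrated curve $\zeta$ with $\zeta(0)=y$ meets $B$ at a time $-\ell-1$ with $\ell\in[t,t+\tau]$. Follow $\gamma$ until $s_1$, join $\zeta(-\ell)$ in unit time, and travel $\zeta|_{[-\ell,0]}$ in the remaining time $\ell'=t-s_1-1$. Since $|\ell-\ell'|\le3\tau$,
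\[
(T_{0,t}u-w)(y)\le\min(T_{0,t}u-w)+C\rho^2+C\tau^2/t .
\]
Taking the largest $j$ with $\rho_j^{-2a-2}\le t$ gives \eqref{rateA}.
\end{proof}

In case (A), $\min(T_{0,t}u-w)$ is nondecreasing in $t$ and $\max(T_{0,t}u-w)$ is nonincreasing. Thus \eqref{rateA} also bounds the uniform distance from $T_{0,t}u$ itself to its limit.

\subsubsection{Proof of ($iii$) and of uniqueness}
The function $T_{0,1}u-u$ is nonpositive at a maximum point of $u-w(\cdot,0)$ and nonnegative at a minimum point. The hypothesis therefore gives $\|T_{0,1}u-u\|_\infty\le\varepsilon$. As $T_{0,1}$ is non-expansive, $\|T_{0,k}u-u\|_\infty\le k\varepsilon$. Since $\kappa\le2/a$, estimate \eqref{rateP} yields
\[
\osc(u-w(\cdot,0))\le4K\varepsilon+CK^{-\kappa}\qquad\text{for all }K\ge1 .
\]
For $\varepsilon>0$, take $K=\lceil\varepsilon^{-1/(1+\kappa)}\rceil$. For $\varepsilon=0$, let $K\to\infty$; this proves that $w$ is unique up to a constant. \qed

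\subsection{Convergence to periodic solutions}

\begin{lemma}\label{compare}
Let $s$ be large and $t-s\ge1/2$. Then the minimizers of $L_1-\omega_c$ on $[s,t]$ have uniformly bounded speed, the functions $T^1_{s,t}u$ are uniformly semiconcave, and
\[
\|T^1_{s,t}u-T_{s,t}u\|_\infty\le C(t-s)s^{-\mu}\qquad(u\in C(M)).
\]
\end{lemma}

\begin{proof}
The superlinearity of $\Lb$, condition \eqref{decay} and the convexity of $L_1$ give $L_1-\omega_c\ge|v|-C$ at large times. Comparison with a geodesic bounds the action of a minimizer on any interval of length $1/2$. Its speed is therefore bounded at some point of that interval.

By \eqref{decay}, the integer time translates of the Hamiltonian vector field of $L_1$ converge locally uniformly to that of $\Lb$, whose flow is complete. Continuous dependence then bounds the speed on the whole interval.

Semiconcavity follows as in (W2), from the uniform $C^2$ bounds on a compact set of velocities. For the last inequality, use the minimizers of each problem as competitors in the other.
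\end{proof}

\subsubsection{Proof of ($i$)}
Let $n$ be large, $K=\lfloor n^\beta/4\rfloor$ and $s=n-2K\ge n/2$. Put $u=T^1_{0,s}\varphi$. In case (P), definition \eqref{envelope} reads
\[
\varphi_n=\min_{K\le k\le2K}T^1_{s,s+k}u .
\]
In case (A), set $\varphi_n=T^1_{0,n}\varphi=T^1_{s,s+2K}u$. Since $s$ is an integer, Proposition \ref{limit} and Lemma \ref{compare} give in both cases
\[
\osc(\varphi_n-w(\cdot,0))\le C\big(K^{-\kappa}+Kn^{-\mu}\big)\le Cn^{-\kappa\beta},
\]
where we used $\mu\ge2\beta$ and $\kappa<1$. Define $U_n(\cdot,t)=T^1_{n,t}\varphi_n$. One more application of Lemma \ref{compare} yields
\begin{equation}\label{close}
\osc\big(U_n(\cdot,t)-w(\cdot,t)\big)\le Cn^{-\kappa\beta}\qquad(n+\tfrac12\le t\le n+2).
\end{equation}
Finally, $\|(f-\min f)-(g-\min g)\|_\infty\le\osc(f-g)$ for all continuous $f,g$. This proves ($i$). \qed

\subsection{Convergence of adherences}
We now prove ($ii$). Let $\epsilon^3$ be the right-hand side of \eqref{close}; for large $n$, the number $\epsilon$ is small. Take $t\in[n+1,n+2)$ and a point $x$ where $U_n(\cdot,t)$ is differentiable. Let $\gamma$ realize $U_n(x,t)$, and let $p(s)$ be its momentum for $L_1-\omega_c$. Then $p(t)=d_xU_n(x,t)$.

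Put $z=\gamma(t-\epsilon)$ and $q=p(t-\epsilon)$. By Lemma \ref{compare} and Hamilton's equations, $(z,q,[t-\epsilon])$ is within $C\epsilon$ of $(x,p(t),[t])$.

Work in a chart from a fixed finite atlas. For $|v|\le\epsilon$, consider the curve $s\mapsto\gamma(s)+(t-s)v/\epsilon$ on $[t-\epsilon,t]$. By Taylor's formula and the Euler--Lagrange equation, its action exceeds that of $\gamma$ by at most $-q\cdot v+C|v|^2/\epsilon$. Using it as a competitor for $U_n(x,t)$ gives
\[
U_n(z+v,t-\epsilon)\ge U_n(z,t-\epsilon)+q\cdot v-C|v|^2/\epsilon .
\]
Let $q'$ be a limit of differentials of $w(\cdot,t-\epsilon)$ at points tending to $z$. Then $(z,q',[t-\epsilon])\in\overline G(dw)$, and semiconcavity gives
\[
w(z+v,t-\epsilon)\le w(z,t-\epsilon)+q'\cdot v+C|v|^2 .
\]
Subtracting and using \eqref{close}, we obtain
\[
(q-q')\cdot v\le\epsilon^3+C|v|^2/\epsilon .
\]
Taking $|v|=\epsilon^2$ gives $|q-q'|\le C\epsilon$. Thus every point of $G_{n+1}(d\mathcal T\varphi)$ is within $C\epsilon$ of $\overline G(dw)$.

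Conversely, start from a point $(x,d_xw(x,t),[t])$ of $G(dw)$, and choose the representative $t$ with $t-\epsilon\in[n+1,n+2)$. Repeat the argument along a calibrated curve ending at $(x,t)$, exchanging the roles of $w$ and $U_n$. It follows that the Hausdorff distance is at most $C\epsilon$. This proves ($ii$) and completes the proof of Theorem \ref{main}. \qed

\begin{remark}\label{slow}
No rate holds for all potentials, even when $w$ is unique. On the circle, let $W_0\ge0$ be smooth and vanish exactly at $0$ and at the points $x_k=2^{-k}$. Let $W_1\ge0$ be smooth and vanish only at $0$, and take $\Lb=\frac12v^2+W_0+W_1$ and $c=0$.

Then $w$ is the distance from $0$ in the metric $\sqrt{2(W_0+W_1)}\,|dx|$. Hence $w(x_k)\ge b_k>0$, where $b_k$ depends only on $W_0$. For $\varphi=0$ we have $\min T_{0,t}\varphi=0$ and $T_{0,t}\varphi(x_k)\le tW_1(x_k)$. The error is therefore at least $b_k/2$ at time $b_k/(2W_1(x_k))$, and these times can be made to grow as fast as we wish. See \cite{Ni} for slow convergence in the discounted problem.
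\end{remark}

\begin{remark}\label{smooth}
With $\sigma_j=\delta\,2^{-j\log j}$, the series in \eqref{series} converges in $C^\infty$. For a fixed $c$, apply Lemma \ref{isolation} with $m=1$ and $\eta=j^{-2}/N_j$. The proof of Lemma \ref{goodgate} shows that almost surely, for all large $j$, a single ball $B_{jk}$ is a $(c,2^{2j\log j})$-gate. The proof of Proposition \ref{limit} then gives the rate $t^{-\kappa/\log\log t}$, with some $\kappa>0$, for almost every $C^\infty$ potential. We do not know whether a polynomial rate is typical in that class.
\end{remark}

\section{Proof of Theorem \ref{all}}\label{secall}

In this section $a>(b+1)a_0$ is rational, $\rho=\rho_j$ with $j$ large, and $\tau=\rho^{-a}$.

\subsection{Dimension of the set of solutions}
Let $Q\in\mathcal Q_j$ meet $\{|c|\le R\}$. Let $z_1,\dots,z_l$, with $l\le b+1$, be the centers of the balls given by Theorem \ref{gates}($ii$). Take $c,c'\in Q$ with $|c-c'|\le C\rho^{a+1}$, and corresponding weak KAM solutions $w,w'$.

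From any $z\in X$, follow a $w'$-calibrated curve backward until it meets the gate, at a point $z'$. This takes time at most $\tau$. On this segment the actions of $\Lb_c+\alpha(c)$ and $\Lb_{c'}+\alpha(c')$ differ by at most $C|c-c'|\tau\le C\rho$. By (W4),
\[
w(z)-w(z')\le w'(z)-w'(z')+C\rho .
\]
Using the Lipschitz bounds, and then exchanging the two solutions, we obtain
\[
\|w-w'\|_\infty\le\max_{1\le i\le l}|w(z_i)-w'(z_i)|+C\rho .
\]

The normalized solutions are uniformly bounded. Specify $c$ to precision $\rho^{a+1}$ within its cube, and the values $w(z_i)$ to precision $\rho$. This divides the set of pairs $(c,w)$ into at most $C\rho^{-(a+1)b-(b+1)}$ pieces of diameter $O(\rho)$. Its upper box dimension is therefore at most $ab+2b+1$. Letting $a$ decrease to $(b+1)a_0$ proves ($i$). \qed

\subsection{Finiteness of the set of heteroclinic orbits}
There are only countably many connected finite coverings, so we fix one, of degree $D$. Denote by $\pi:\widehat X\to X$ the induced covering, and put $q=(b+1)D$.

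By (W5), every static class in $\widehat X$ meets the gate of Theorem \ref{gates}($ii$), which consists of at most $q$ balls. Their radius is arbitrarily small and distinct classes are disjoint compact sets. Hence there are at most $q$ classes.

To count the remaining orbits, we use the gates to reduce them to polynomially many minimization problems on finite time intervals. We then apply Lemma \ref{isolation} again, at a coarser scale.

\smallskip\noindent{\bf Step 1.} Fix an integer $R\ge1$ and a set $O\subset X$ which is a finite union of balls from a countable base. There are countably many such choices. For large $i$, let $j=4a_0i$, so that $\rho=\rho_i^{4a_0}$.

A \emph{problem} consists of two balls $B,B'\subset\widehat X$, each a component of some $\pi^{-1}(B_{jk})$, and a point $(c_0,e_0)$ of the grid
\[
\rho^{a+1}\mathbb Z^{b+1}\cap[-R,R]^{b+1}.
\]
Its \emph{admissible curves} go from $B$ to $B'$, have duration in $[2,3\tau]$ and speed at most $R$, and spend a time at least $1/R$ in $\pi^{-1}(O)$. We discard problems with no admissible curve. The \emph{value} $J(V)$ of a problem is the infimum, over its admissible curves, of the action of the lift of $\Lb_{c_0}+e_0$. The admissible curves do not depend on $V$, and the number of problems is at most
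\[
C\rho^{-2d-(a+1)(b+1)}.
\]

Let $I$ be the set of indices $k$ such that $B_{ik}$ meets $O$. Condition on all coefficients except the $\xi_{ik}$ with $k\in I$. Lemma \ref{isolation} applies to $RJ/\sigma_i$, with $p_k$ equal to $R$ times the integral of $\psi_{ik}\circ\pi$ along the curve. Indeed, $\sum_{k\in I}\psi_{ik}=1$ on $O$, so $\sum_{k\in I}p_k\ge1$. Therefore, except with probability
\[
\big(2N_iR\sqrt\rho/\sigma_i\big)^m\le\big(Ci^2\rho^{1/4}\big)^m,
\]
there is $S\subset I$ with $|S|\le m$ and
\begin{equation}\label{second}
J(V+2\sigma_i\psi_{iS})>J(V)+\sqrt\rho .
\end{equation}

Fix an integer $m>8d+4(a+1)(b+1)$. By the Borel--Cantelli lemma, almost surely, for every $O$ and $R$ and all large $i$, each problem has such a set $S$. By \eqref{second}, every admissible curve with action at most $J(V)+\sqrt\rho$ meets $\pi^{-1}(B_{ik})$ for some $k\in S$.

\smallskip\noindent{\bf Step 2.} Fix such a $V$, satisfying also Theorem \ref{gates}, and any class $c$. By (W6), the semi-static orbits in the covering fall into at most $q$ families, each calibrated by a single weak KAM solution. Let $\gamma_1,\dots,\gamma_l$ be distinct orbits of one family, none in the Aubry set. We show that $l\le q^2mD$.

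By (W7) and (W5), their traces in $\widehat X$ are disjoint from each other and from $\pi^{-1}(\mathcal A)$. Choose $O$ as in Step 1, meeting every $\pi\circ\gamma_\nu$, and such that $\overline O$ has a compact neighborhood $O'$ disjoint from $\mathcal A$. By (W6), each $\gamma_\nu$ meets $\pi^{-1}(O')$ only for a compact set of times. The traces of these curves in $\pi^{-1}(O')$ are thus disjoint compact sets, at a positive distance from each other.

Choose $R$ larger than $|c|+|\alpha(c)|+1$ and than the speeds of the $\gamma_\nu$. Take it also so large that each $\gamma_\nu$ spends a time at least $1/R$ in $\pi^{-1}(O)$ during $[-R,R]$. For large $i$, choose a grid point $(c_0,e_0)$ within $C\rho^{a+1}$ of $(c,\alpha(c))$.

Each $\gamma_\nu$ meets a ball $B$ of the gate during $[-R-\tau,-R]$, and a ball $B'$ of the gate during $[R,R+\tau]$. The segment between these visits is admissible for the problem $(B,B',c_0,e_0)$. At most $q^2$ problems occur in this way.

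Let $\zeta$ be any admissible curve for the same problem. Its endpoints in $\widehat X$ are within $2\rho$ of those of the segment. Since $\gamma_\nu$ is semi-static, the Lipschitz bound in (W2) shows that the $(\Lb_c+\alpha(c))$-action of the segment exceeds that of $\zeta$ by at most $C\rho$. Replacing $(c,\alpha(c))$ by $(c_0,e_0)$ changes both actions by at most $C\rho^{a+1}\tau=C\rho$. Hence, for large $i$, the action of the segment in its problem is at most
\[
J(V)+C\rho\le J(V)+\sqrt\rho .
\]

By Step 1, there is a collection of at most $q^2mD$ balls of radius $\rho_i$, all meeting $\pi^{-1}(O)$, such that every $\gamma_\nu$ meets one of them. For large $i$ these balls lie in $\pi^{-1}(O')$, and each meets at most one of the curves. Thus $l\le q^2mD$.

Altogether, at most $q^3mD$ orbits of the Ma\~n\'e set lie outside the Aubry set. This number does not depend on $c$, which proves ($ii$). \qed

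\section{Second-order coupled oscillators}\label{kuramoto}

Consider $N\ge2$ oscillators governed by
\[
\ddot\theta_i=\Omega+\sum_{j=1}^Na_{ij}(t)\sin(\theta_j-\theta_i)+\partial_{\theta_i}V .
\]
The couplings are smooth and symmetric, and
\[
a_{ij}(t)=\overline a_{ij}(t)+O(t^{-\mu}),\qquad\mu>0,
\]
where the $\overline a_{ij}$ are constant in case (A), and smooth and $1$-periodic in case (P). The potential $V$ represents interactions of higher order. It depends only on the phase differences, and also periodically on time in case (P).

We take equal natural frequencies because the linear term in the Lagrangian, which is not a function on the torus, then drops out of the equations for the phase differences. These live on the flat torus $M=\mathbb T^N/\mathbb T$, where $\mathbb T$ acts by common rotation. They are the Euler--Lagrange equations of
\[
L_1=\frac12|\dot\theta|_M^2+\frac12\sum_{i,j}a_{ij}(t)\cos(\theta_j-\theta_i)+V .
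\]

\begin{theorem}
Fix any limit couplings $\overline a_{ij}$. For almost every $V\in C^r(X)$, the conclusions of Theorem \ref{main} hold for all $c\in\R^{N-1}$ outside a set of Hausdorff dimension at most $N-2$. For $c=0$ and for almost every $c$, they hold with any $\kappa<1/(r+N)$ in case {\rm(A)} and any $\kappa<2/(r+N)$ in case {\rm(P)}.
\end{theorem}

\begin{proof}
The forces are bounded, so $L_1$ is Tonelli. Let $L_0$ be obtained from $L_1$ by replacing $a_{ij}$ with $\overline a_{ij}$ and omitting $V$. Then $\partial_tH_0$ is bounded, so Assumption \ref{ass} holds, and \eqref{decay} follows from the condition on the couplings. Apply Theorem \ref{main} with $b=N-1$, and with $d=N-1$ in case (A) or $d=N$ in case (P).
\end{proof}

The limit set $\overline G(dw)$, translated by $\omega_c$, is invariant under the backward flow of the limit system. It need not be a torus. The theorem covers KAM tori, hyperbolic Aubry sets and any other case that may occur, with no need to decide among them.

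\end{document}
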